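# Improving Satisfaction Paths in Generic Markov Games: Three Actions Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A process in multi-agent reinforcement learning (MARL) follows a satisfaction path if only players who are not best responding revise their strategies. Such paths reach equilibrium in every finite discounted Markov game, but the known constructions let players switch to worse strategies on purpose. This paper asks whether that is necessary. We consider finite discounted Markov games with at least two players, at least three actions per player and generic rewards. For every transition law, strict policy improvements, made by one player at one state at a time, lead from almost every stationary profile to almost every other. If there is only one state, or if the transition law is generic and the discount factors are positive, every stationary profile is joined to an exact equilibrium by finitely many strictly improving steps. Only the last step needs simultaneous moves. Both results fail with two actions: in an open set of four-player games, there is a positive-measure set of profiles from which no improving path approaches an equilibrium.

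## KEYWORDS

Multi-agent reinforcement learning; Satisfaction path; Policy improvement; Better reply

## 1 INTRODUCTION

Many decentralized learning rules let a player revise only when it is not best responding [7, 17]. The trajectories they can produce are called satisfaction, or satisficing, paths. Yongacoglu et al. [16] proved that such a path joins every profile of a finite normal-form game to an equilibrium. Fu et al. [9] extended this to Markov games by treating each player–state pair as a virtual player and using the analyticity of payoffs.

These theorems place no restriction on where an unsatisfied player moves. Indeed, [16] identifies reward-deteriorating updates as the key to its construction. Policy iteration and exact tabular policy gradient methods never make such updates: each revision improves on the old policy against the current opponents. For the design of algorithms, the question is therefore whether equilibrium can be reached by improvements alone. Results of this kind are known under special structure, such as potential games [14], supermodular games and generic two-player quasi-concave games with scalar strategies [8], and certain aggregative games [4]. For stochastic games, the corresponding property of pure policies is taken as a hypothesis in [2].

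We show that the answer depends on the number of actions. Suppose that there are at least two players, each with at least three actions, and that rewards are generic.

- For every transition law, strict improvements connect any two completely mixed profiles at which no virtual player is satisfied (Theorem 1).
- Under an explicit generic condition on the transitions, which is void for one state, strict improvements lead from every profile to an exact equilibrium in finitely many steps (Theorem 2).

With two actions and four players, deteriorating updates can be unavoidable, and remain so after the payoffs are perturbed (Theorem 3). Unlike the impossibility results of [10, 13], this one assumes neither uncoupledness nor continuity of the learning rule. It assumes only that no mover chooses a worse reply.

The role of the third action is easy to illustrate. Suppose that actions $a,b,c$ pay either $(1,0.4,0)$ or $(1,0.6,0)$, depending on the opponent. In the first case it is profitable to replace some mass on $b$ by a $45{:}55$ mixture of $a$ and $c$. In the second it is profitable to replace a $55{:}45$ mixture by $b$. Together, the two improvements move mass from the best action to the worst. We prove that two players can generically drive each other in this way to any destination.

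The closest precedents for this phenomenon are the instability theorems for majority voting of McKelvey [12] and Schofield [15], the latter of which also rests on non-integrability. Our proof of Theorem 2 borrows from [9, 16] the idea of enlarging the set of movers until the others can be frozen. The dimension counts are in the style of genericity results such as [5].

## 2 PRELIMINARY

A Markov game is a tuple
$$G=(I,(A_i)_{i\in I},X,P,(g_i)_{i\in I},(\gamma_i)_{i\in I}).$$
The player set $I$, the action sets $A_i$ and the state set $X$ are finite, and $|I|\ge2$. With $A=\prod_iA_i$, the transition law is $P:X\times A\to\Delta X$. Player $i$ has reward $g_i:X\times A\to\mathbb R$ and discount factor $\gamma_i\in[0,1)$. We regard $g=(g_i)$ as a point of $\mathbb R^N$. Normal-form games are the case $|X|=1$.

As in [9], each pair $k=(i,x)$ is a virtual player, here called an *agent*. A stationary *profile* $\pi$ gives each agent a mixed action $\pi_k\in\Delta A_i$. Let $P_\pi$ be the induced transition matrix, let $M_i^\pi=(\mathrm{Id}-\gamma_iP_\pi)^{-1}$, and let $V_i^\pi$ be the discounted value of player $i$. Put
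$$q_i^\pi(x,a)=g_i(x,a)+\gamma_i\sum_yP(y\mid x,a)V_i^\pi(y).$$
For $k=(i,x)$, the vector $Q_k^\pi\in\mathbb R^{A_i}$ is the average of $q_i^\pi(x,\cdot)$ over the other players' actions at $x$. It is linear in $g_i$ and rational in $\pi$, with no poles on the profile space.

For fixed $\pi$, any array $q_i$ can occur: let $V_i$ be its average under $\pi$, and take $g_i=q_i-\gamma_iPV_i$. Hence
$$g\mapsto(Q_k^\pi)_k\quad\text{is a linear surjection.}\tag{1}$$
If $\pi'$ differs from $\pi$ only in the policy of player $i$, subtracting the two Bellman equations gives the performance difference identity [11]:
$$V_i^{\pi'}(y)-V_i^\pi(y)=\sum_xM_i^{\pi'}(y,x)\,\big\langle\pi'_{(i,x)}-\pi_{(i,x)},\,Q^\pi_{(i,x)}\big\rangle.\tag{2}$$
The entries of $M_i^{\pi'}$ are nonnegative, and its diagonal entries are at least $1$.

**Definition 1.** *Agent $k$ is satisfied at $\pi$ if $\pi_k$ maximizes $\langle\cdot,Q_k^\pi\rangle$. A profile is an equilibrium if all agents are satisfied. It is unsettled if it is completely mixed and no agent is satisfied.*

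By dynamic programming, these equilibria are exactly the stationary Markov perfect equilibria.

**Definition 2.** *A step $\pi\to\pi'$ is improving if, for every agent $k$,*
$$\pi'_k=\pi_k\quad\text{or}\quad\langle\pi_k'-\pi_k,Q_k^\pi\rangle>0.$$
*It is elementary if exactly one agent moves. An improving path is a sequence of improving steps.*

By (2), a player who moves in an improving step does at least as well from every state against the current opponents, and strictly better from each revised state. So every improving path is a satisfaction path.

An elementary step by $(i,x)$ is improving exactly when it raises $V_i(x)$. Its reverse is then improving for the rewards $-g$. A move by $k=(i,x)$ alone is *neutral* if $\langle\pi'_k-\pi_k,Q^\pi_k\rangle=0$. By (2),
$$\text{a neutral move by }k\text{ changes neither }V_i\text{ nor }Q_k.\tag{3}$$

**Definition 3.** *For a set $U$ of agents, the cell $F(U,\pi)$ consists of the profiles that are completely mixed on $U$ and agree with $\pi$ outside $U$. It is a face with free set $U$ if all agents outside $U$ play pure actions.*

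**Definition 4.** *For $k=(i,x)$ and $x'\ne x$, let $\rho^\pi_{k,x'}$ be the vector $Q_k^\pi$ for the reward that is $1$ at state $x'$ and $0$ elsewhere. A profile is responsive if each of these vectors has distinct entries. The pair $(P,\gamma)$ is responsive if every pure profile is responsive.*

In words, a player's action at one state affects the discounted number of visits to every other state. The condition is void when $|X|=1$.

If all $\gamma_i>0$, it holds for every $P$ outside a proper algebraic subset. Indeed, it requires finitely many rational functions $\rho(a)-\rho(a')$ of $P$ to be nonzero. To see that none vanishes identically, make $x'$ absorbing, and let $a$ lead to $x'$ and $a'$ back to $x$. Then $\rho(a)=\gamma_i/(1-\gamma_i)$, whereas $\rho(a')\le\gamma_i^2/(1-\gamma_i)$.

If $(P,\gamma)$ is responsive, then among the profiles with any given supports, the non-responsive ones lie in a proper algebraic subset. This is because each $\rho(a)-\rho(a')$ is rational in $\pi$ and nonzero at the vertices.

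**Definition 5.** *For fixed $(P,\gamma)$, a property holds for generic rewards if it holds for all $g$ outside a proper algebraic subset of $\mathbb R^N$.*

We use three standard tools.

- **Fink's theorem [6].** Every finite discounted Markov game has an equilibrium, also when the action sets depend on the state.
- **Semialgebraic dimension [3].** If a semialgebraic map has image of dimension at most $d$ and fibers of dimension at most $e$, its domain has dimension at most $d+e$. The points whose fibers have dimension exactly $e$ form a semialgebraic set, and if that set has dimension $d$, its preimage has dimension $d+e$. A null semialgebraic set lies in a proper algebraic subset. A relatively closed semialgebraic set of codimension at least two does not disconnect a convex open set.
- **The Chow–Rashevskii theorem [1].** Suppose that some smooth vector fields and their iterated Lie brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many integral arcs of these fields, each followed forward or backward.

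## 3 IMPROVING PATH THEORY

Throughout Sections 3.1–3.3, every player has at least three actions.

### 3.1 Neutral moves of two agents

We first construct rewards that control the influence of one agent on another. Let $k=(i,x)$ and $l=(j,x')$ be distinct agents, let $p$ be a profile, and let $\psi\in\mathbb R^{A_j}$ satisfy $\langle p_l,\psi\rangle=0$. A *test reward for $k$* is defined as follows.

- If $x=x'$, choose $\varphi\in\mathbb R^{A_i}$ with $\langle p_k,\varphi\rangle=0$, and pay player $i$ the amount $\varphi(a_i)\psi(a_j)$ at $x$.
- If $x\neq x'$, pay player $i$ the amount $\psi(a_j)$ at $x'$, and put $\varphi=\rho^p_{k,x'}$.

All other rewards are zero.

**Lemma 1.** *A test reward has the following properties.*

*(a) At every profile $\pi$ with $\langle\pi_l,\psi\rangle=0$, all $Q$-vectors vanish, except that $Q_l^\pi=\psi$ if $i=j$.*

*(b) The derivative of $Q_k$ at $p$, as $\pi_l$ moves in direction $w$, is $\langle w,\psi\rangle\varphi$.*

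*Proof.* In (a), the expected stage reward is zero at every state, so $V_i=0$. It remains zero after conditioning on the action of any agent other than $l$. This gives (a).

For (b), vary only $\pi_l$. If $x=x'$, then $V_i=0$ and $Q_k^\pi=\langle\pi_l,\psi\rangle\varphi$. If $x\ne x'$, then $Q_k^\pi=\langle\pi_l,\psi\rangle\rho^\pi_{k,x'}$. Differentiate at $p$. ∎

Now take agents $k,l$ of different players, three actions for each, and a profile at which both agents are completely mixed. Vary only these six probabilities, keeping them positive and preserving the two sums. The resulting product of two open triangles is a *slice*.

Where $Q_k$ is nonconstant on the three chosen actions, agent $k$ has a unique neutral line in its triangle. Let $Y$ be a smooth nonvanishing field along these lines, for instance the projection of $Q_k$ to the plane of the triangle, rotated by a right angle. Define $Z$ likewise for $l$. By (3), the integral curves of both fields are straight neutral moves.

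**Definition 6.** *A point of a slice is good if both neutral lines are defined there and*
$$Y,\quad Z,\quad[Y,Z],\quad[Y,[Y,Z]],\quad[Z,[Y,Z]]$$
*span the tangent space. Otherwise it is bad. A slice is good if its bad points have dimension at most two.*

The span is unchanged when $Y$ or $Z$ is multiplied by a nonvanishing smooth function. The bad points form a relatively closed set, and badness is a semialgebraic condition on the rewards and the profile.

**Lemma 2.** *Let $\Sigma$ be a slice for $k=(i,x)$ and $l=(j,x')$. Suppose that $x=x'$ or that $\Sigma$ contains a responsive profile. Then $\Sigma$ is good for almost every $g$.*

*Proof.* **Step 1: different states.** Suppose $x\ne x'$. We show that, for $g$ outside a proper linear subspace, at no point of $\Sigma$ is a nonzero direction of $k$'s triangle orthogonal to both $Q_k$ and $\rho=\rho_{k,x'}$.

Start at $x$ with action $a\in A_i$. Let $\tau\ge1$ be the first later time at which the state is $x$ or $x'$, possibly infinite. Let $u(a)$ be player $i$'s expected discounted reward before $\tau$, and put
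$$e(a)=\mathbb E[\gamma_i^\tau;\,x_\tau=x],\qquad f(a)=\mathbb E[\gamma_i^\tau;\,x_\tau=x'].$$
The vectors $u,e,f$ do not depend on the point of $\Sigma$, and
$$
\begin{aligned}
Q_k-V_i(x)\mathbf 1&=u-V_i(x)(\mathbf 1-e)+V_i(x')f,\\
\rho-M_i(x,x')\mathbf 1&=-M_i(x,x')(\mathbf 1-e)+M_i(x',x')f.
\end{aligned}\tag{4}
$$
Both vectors in (4) are orthogonal to $\pi_k$. View all these vectors as functionals on the three-dimensional linear span $E$ of $k$'s triangle.

The vector $\mathbf 1-e$ has positive entries. If $f$ were a multiple of it on $E$, so would be the second functional in (4). Since that functional vanishes at $\pi_k$, it would vanish on $E$. Then $\rho$ would be constant on the three actions, which is false at a responsive profile. So $\mathbf 1-e$ and $f$ are independent on $E$.

Varying $g_i(x,\cdot)$ makes $u$ arbitrary. Thus $u,\mathbf 1-e,f$ are independent on $E$ for $g$ outside a proper subspace. The two functionals in (4) are then independent at every point of $\Sigma$. Their common kernel is $\mathbb R\pi_k$, which contains no nonzero vector with sum zero. This proves the claim.

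The same holds for $l$. Let $\Omega\subset\mathbb R^N$ be the complement of the two exceptional subspaces. If $x=x'$, let $\Omega=\mathbb R^N$.

**Step 2: the brackets.** Fix $p\in\Sigma$. We shall show that
$$\{g\in\Omega:\ p\text{ is bad}\}\quad\text{has dimension at most }N-2.\tag{5}$$
By (1), the rewards making $Q_k^p$ or $Q_l^p$ constant on the chosen actions have codimension two. Fix any other value of $(Q_k^p,Q_l^p)$ attained in $\Omega$, and let $H$ be the affine space of rewards giving that value. It suffices to prove that badness has codimension at least two in $H$.

Let $v,w$ be the neutral directions at $p$. Complete them to bases $v,v'$ and $w,w'$ of the two planes, and use the coordinates
$$\pi_k=p_k+sv+\xi v',\qquad \pi_l=p_l+tw+\eta w'.$$
Near $p$ we may take
$$Y=\partial_s+\alpha\,\partial_\xi,\quad Z=\partial_t+\beta\,\partial_\eta,\qquad
\alpha=-\frac{\langle v,Q_k\rangle}{\langle v',Q_k\rangle},\quad
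\beta=-\frac{\langle w,Q_l\rangle}{\langle w',Q_l\rangle}.$$
Here $\alpha(p)=\beta(p)=0$, and (3) gives $Y\alpha=Z\beta=0$. Put $\lambda=Z\alpha$, $\mu=Y\beta$ and $B=[Y,Z]$. Since $Y\lambda=YZ\alpha=B\alpha$, we have
$$B=-\lambda\,\partial_\xi+\mu\,\partial_\eta,\qquad [Y,B]=-2(B\alpha)\,\partial_\xi+(Y\mu)\,\partial_\eta.$$
The integral curves through $p$ are the $s$-axis and the $t$-axis. So at $p$ we have $\lambda=\alpha_t$, $\mu=\beta_s$ and $Y\mu=\beta_{ss}$. The determinant of $B$ and $[Y,B]$ at $p$, and its counterpart with the agents exchanged, are
$$
\begin{aligned}
D_1&=2\mu^2\alpha_\eta-2\lambda\mu\,\alpha_\xi-\lambda\beta_{ss},\\
D_2&=2\lambda^2\beta_\xi-2\lambda\mu\,\beta_\eta-\mu\,\alpha_{tt}.
\end{aligned}
$$
If $p$ is bad, then $D_1=D_2=0$.

**Step 3: varying the rewards.** Take two test rewards for $k$, with $\langle\pi_l,\psi\rangle$ equal on $\Sigma$ to $t$ and to $\eta$ respectively. Use the same $\varphi$ in both, with $\langle v,\varphi\rangle\ne0$. This can be arranged if $x=x'$, and it holds by Step 1 otherwise. Symmetrically, take two test rewards for $l$, corresponding to $s$ and $\xi$.

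Add these four rewards to any $g\in H$, with coefficients $c_1,c_2,c_3,c_4$. By Lemma 1(a), the result stays in $H$. By Lemma 1(b), the values of $\alpha_t,\alpha_\eta,\beta_s,\beta_\xi$ at $p$ change by
$$\kappa c_1,\quad\kappa c_2,\quad\kappa'c_3,\quad\kappa'c_4,$$
where $\kappa=-\langle v,\varphi\rangle/\langle v',Q_k^p\rangle\neq0$ and likewise $\kappa'\ne0$. In particular, the four test rewards are linearly independent.

The function $\alpha$ does not depend on $c_3,c_4$. By Lemma 1(a), its restriction to $\{\eta=0\}$ does not depend on $c_2$ either. The symmetric statements hold for $\beta$. Therefore, for some functions $E_1,E_2$,
$$D_1=2\kappa\mu^2c_2+E_1(c_1,c_3),\qquad D_2=2\kappa'\lambda^2c_4+E_2(c_1,c_3),$$
with $\lambda=\lambda_0+\kappa c_1$ and $\mu=\mu_0+\kappa'c_3$. Consider the solutions of $D_1=D_2=0$.

- If $\lambda\mu\ne0$, then $(c_1,c_3)$ determines both $c_2$ and $c_4$.
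- If exactly one of $\lambda,\mu$ is zero, then $(c_1,c_3)$ lies on one of two lines and determines one of $c_2,c_4$.
- If both are zero, then $(c_1,c_3)$ is a single point.

So the solutions have dimension at most two in $\mathbb R^4$. These four-dimensional families partition $H$, which proves (5).

By (5), the bad pairs $(g,p)\in\Omega\times\Sigma$ have dimension at most $N+2$. For almost every $g$, the bad points therefore have dimension at most two. ∎

### 3.2 Paths between profiles

Let $F$ be a cell. An elementary improving step within $F$ remains improving under small perturbations of its endpoint, with the matching perturbation of the non-moving agents at its start. Hence
$$\text{the set reached from an open subset of }F\text{ by elementary improving steps in }F\text{ is open.}\tag{6}$$

**Lemma 3.** *Let $F$ be a face with free set $U$. Suppose that $U$ contains all agents, or that $(P,\gamma)$ is responsive and $U$ contains agents of two different players. For generic rewards, every nonempty open set $R\subset F$ that is closed under elementary improving steps within $F$ is dense in $F$.*

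*Proof.* Give each $k\in U$ a partner $l\in U$ belonging to another player. In the first case, choose the partner at the same state. Each choice of $k$ and of three actions for each partner partitions $F$ into slices.

Lemma 2 applies to the slice through almost every point of $F$. By Fubini's theorem, for almost every $g$, almost every point of $F$ lies on a good slice in each of these finitely many partitions. The exceptional rewards form a semialgebraic set, so this holds generically. Fix such a $g$.

Let $C$ be the closure of $R$ in $F$. We claim that $C$ is closed under neutral moves in $F$ by agents whose $Q$-vector is nonconstant. Let $\pi\in C$, and let $\sigma$ be such a move for $k$. Choose a completely mixed $\sigma'$ near $\sigma$ with $\langle\sigma'-\pi_k,Q_k^\pi\rangle>0$. The move to $\sigma'$ is improving from all points of $R$ near $\pi$. Thus $(\sigma',\pi_{-k})\in C$, and letting $\sigma'\to\sigma$ proves the claim.

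Let $J\supset R$ be the interior of $C$. The good points of a good slice form a connected, open and dense subset of that slice. If the slice meets $J$, one of them lies in $C$. By the claim and the Chow–Rashevskii theorem, all of them do. So the whole slice lies in $C$.

Fix one of the partitions. The union of its slices that meet $J$ is open, and we have just shown that almost all its points lie in $C$. Since $C$ is closed, this union lies in $C$, and hence in $J$. Thus $J$ contains every slice that it meets.

Any two points of $F$ are joined by finitely many transfers of mass between two actions of one agent, and each transfer stays within a slice. Hence $J=F$. ∎

**Theorem 1.** *In a Markov game with at least two players and at least three actions per player, fix any transition law and discount factors. For generic rewards, the unsettled profiles form an open set of full measure, and any unsettled profile is joined to any other by finitely many elementary improving steps.*

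*Proof.* By (1), for generic $g$ every $Q_k$ is nonconstant at the uniform profile. Since $Q_k$ is rational in $\pi$, the first assertion follows. Assume also that Lemma 3, with all agents free, holds for both $g$ and $-g$.

Let $\pi$ be unsettled. For each agent choose a direction $v_k$ with $\langle v_k,Q_k^\pi\rangle>0$. These inequalities persist for nearby directions and nearby profiles. By letting the agents make small moves in turn, we reach a nonempty open set of completely mixed profiles. By (6) and Lemma 3, the profiles reachable from $\pi$ are dense.

Let $\pi'$ be another unsettled profile. The same small moves, made for $-g$ and then reversed, show that $\pi'$ is reachable from every point of a nonempty open set. That set contains a profile reachable from $\pi$. ∎

Under the hypotheses of Theorem 1, the requirement to improve places almost no restriction on where play can go. For example, in a one-state game, strict improvements can lead from near a dominant-strategy equilibrium to a profile with almost all its mass on strictly dominated actions. Moreover, every continuous function that is nondecreasing along all elementary improving steps is constant.

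### 3.3 Paths to equilibrium

Two difficulties remain. The initial profile may have satisfied agents, and the path must end exactly at an equilibrium. Call an agent *balanced* if its $Q$-vector is constant on its support. Call a profile balanced if all agents are. Pure agents and satisfied agents are always balanced.

**Lemma 4.** *Let $(P,\gamma)$ be responsive. For generic rewards, every balanced profile $z$ has the following properties.*

*(a) No agent has an unused action with the same $Q$-value as its support.*

*(b) If $k$ is not pure and $l$ is pure, some change of $z_l$ alone makes $k$ unbalanced.*

*(c) If $k,l$ are completely mixed agents of different players, some $\pi\in F(\{k,l\},z)$ satisfies*
$$\langle z_k-\pi_k,Q_k^\pi\rangle>0\quad\text{and}\quad\langle z_l-\pi_l,Q_l^\pi\rangle>0.$$

*Proof.* Fix the supports of all agents. The profiles with these supports have dimension $d=\sum_k(|\operatorname{supp}z_k|-1)$. By (1), the rewards that make a given such $z$ balanced form a subspace $L_z$ of dimension $N-d$. The pairs $(z,g)$ with $g\in L_z$ and $z$ non-responsive therefore have dimension less than $N$.

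We show that, for responsive $z$, each property fails only within a proper algebraic subset of $L_z$. All failing pairs then have dimension less than $N$, and so does their projection to $\mathbb R^N$. There are finitely many choices of supports and agents, so this proves the lemma.

For (a), an additional tie is an independent linear equation, by (1).

For (b), the failing rewards form a subspace of $L_z$. Take a test reward for $k$ at $z$, with $\psi\neq0$ and with $\varphi$ nonconstant on the support of $z_k$. If the states differ, responsiveness provides the latter property. This reward lies in $L_z$ by Lemma 1(a), because $l$ is pure. By Lemma 1(b), it satisfies (b).

For (c), let $v,w$ be zero-sum directions for $k,l$. Define the bilinear forms
$$h_k(v,w)=\langle v,\partial_wQ_k\rangle,\qquad h_l(v,w)=\langle w,\partial_vQ_l\rangle,$$
with derivatives taken at $z$. Every move by $k$ or $l$ alone from $z$ is neutral, so $\partial_vQ_k=0$ and $\partial_wQ_l=0$ by (3). At $\pi=z+\delta(v,w)$, the two quantities in (c) are therefore
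$$-\delta^2h_k(v,w)+O(\delta^3)\quad\text{and}\quad-\delta^2h_l(v,w)+O(\delta^3).$$
Both can be made positive if $h_k(v,\cdot)$ and $h_l(v,\cdot)$ are linearly independent for some $v$.

Failure of this independence is an algebraic condition on $g$. To see that it is proper on $L_z$, take the sum of a test reward for $k$ and one for $l$. Lemma 1 puts this sum in $L_z$ and gives
$$h_k(v,w)=\langle v,\varphi\rangle\langle w,\psi\rangle,\qquad h_l(v,w)=\langle v,\psi'\rangle\langle w,\varphi'\rangle.$$
We may take $\varphi,\varphi',\psi'$ nonconstant. Since $l$ has at least three actions, we may take $\psi$ independent of $\varphi'$ modulo constants. Any $v$ with $\langle v,\varphi\rangle\langle v,\psi'\rangle\neq0$ then gives independence. ∎

Property (b) has the following consequence.

> $(\ast)$ If $W\ne\emptyset$ and some agent outside $W$ is not pure at $\pi$, then some agent outside $W$ is unbalanced on a dense open subset of $F(W,\pi)$.

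Otherwise, by rationality, all agents outside $W$ are balanced on the whole closure of the cell. Assigning pure actions to $W$ then gives a balanced profile that violates (b).

**Theorem 2.** *In a Markov game with at least two players and at least three actions per player, suppose that $(P,\gamma)$ is responsive. For generic rewards and every initial profile $\pi^0$, there is a finite improving path from $\pi^0$ to an equilibrium $z$ in which every step except possibly the last is elementary. Elementary improving steps alone lead arbitrarily close to $z$.*

*Proof.* Fix rewards for which Lemma 4 holds and Lemma 3 holds on all the faces to which it applies.

**Step 1: a maximal set of movers.** Call a set $U$ of agents *active* if the profiles reachable from $\pi^0$ by elementary improving steps include a nonempty open subset of $F(U,\pi^0)$. The empty set is active. Take a maximal active $U$, put $F=F(U,\pi^0)$, and let $R$ be the interior in $F$ of the set of reachable profiles in $F$. By (6), $R$ is closed under elementary improving steps within $F$.

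Suppose that an agent $k\notin U$ is unsatisfied at some point of $R$. Its completely mixed improvements from points of $R$ then fill a nonempty open subset of $F(U\cup\{k\},\pi^0)$, contrary to maximality. Writing $\overline R$ for the closure in the profile space, we conclude that
$$\text{all agents outside }U\text{ are satisfied on }\overline R.\tag{7}$$
If $U=\emptyset$, then $\pi^0$ is an equilibrium. Otherwise, (7) and $(\ast)$ show that all agents outside $U$ are pure. So $F$ is a face.

**Step 2: movers of a single player.** Suppose that all agents in $U$ belong to player $i$. Let $z$ maximize $\sum_xV_i(x)$ on $\overline R$. If some $k\in U$ were unsatisfied at $z$, it would have a completely mixed improvement. That improvement is also available at nearby points of $R$, so it leads from $z$ to a point of $\overline R$. By (2) it increases the sum, which is impossible. Together with (7), this shows that $z$ is an equilibrium.

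Replacing each $z_k$, $k\in U$, by an action in its support leaves player $i$'s $Q$-vectors unchanged, by (2). Lemma 4(a), applied to the resulting pure profile, shows that $z$ was already pure and that each $z_k$ is the unique maximizer of $Q_k^z$. It remains the unique maximizer at nearby profiles. So $\pi\to z$ is improving for every $\pi\in R$ near $z$, and the theorem follows in this case.

**Step 3: movers of several players.** In the remaining case, $R$ is dense in $F$ by Lemma 3. Restrict the agents outside $U$ to their pure actions, and let $z$ be an equilibrium of the restricted game, given by Fink's theorem. Then $z\in\overline R$, so by (7) it is an equilibrium of $G$.

Call $W\subset U$ a *landing set* if some $\pi\in F(W,z)$ satisfies
$$\langle z_k-\pi_k,Q_k^\pi\rangle>0\qquad\text{for all }k\in W.\tag{8}$$
These inequalities are open. If $U$ is a landing set, they therefore hold at some $\pi\in R$, and the step $\pi\to z$ completes the path.

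Let $W_0$ consist of the agents in $U$ that are not completely mixed at $z$. By Lemma 4(a), each has a strictly inferior action. Moving them slightly toward the uniform distribution shows that $W_0$ is a landing set. If $W_0$ is empty, Lemma 4(c) supplies a landing set of two agents. In either case, there is a maximal landing set $W$ that is nonempty and contains $W_0$.

Suppose $W\ne U$. The agents in $U\setminus W$ are completely mixed at $z$, and those outside $U$ are pure. By $(\ast)$, there are a profile $\pi\in F(W,z)$ satisfying (8) and an agent $k\in U\setminus W$ with $Q_k^\pi$ nonconstant. Move $k$ slightly away from $z_k$ in a direction $v$ with $\langle v,Q_k^\pi\rangle<0$. By continuity, (8) now holds for $W\cup\{k\}$, contrary to maximality. Hence $W=U$. ∎

For these games, Theorem 2 strengthens the existence results of [9, 16]: every revision on the path can be a strict policy improvement. The simultaneous last step cannot be avoided in general. By (3), no elementary improving step ends at a completely mixed equilibrium, and games near rock–paper–scissors have no other equilibria.

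The theorem also applies to learning by random sampling, as in [8]. In each round, a uniformly chosen agent draws a uniform mixed action and adopts it if this is an improvement.

**Corollary 1.** *Under the hypotheses of Theorem 2, for generic rewards and every open neighborhood $O$ of the set of equilibria, there are $m\ge1$ and $\delta>0$ with the following property. From every initial profile, random sampling visits $O$ within $tm$ rounds with probability at least $1-(1-\delta)^t$, for every integer $t\ge1$.*

*Proof.* From each profile $\pi$, Theorem 2 gives a possibly empty elementary improving path into $O$. Its inequalities are strict. So the same sequence of agents succeeds for all nearby samples and all starting points near $\pi$. Compactness gives a uniform length $m$ and a uniform success probability $\delta>0$. Apply the Markov property to successive blocks of $m$ rounds. ∎

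The corollary guarantees visits to $O$. It does not assert that the process stays there.

### 3.4 Two actions

Consider a one-state game with four players, arranged in two pairs. Their actions are $a_1,a_2,b_1,b_2\in\{-1,1\}$, and we identify each mixed action with its mean. For $j=1,2$, the players choosing $a_j$ and $b_j$ receive $a_jd_j$ and $b_je_j$ respectively, where
$$
\begin{aligned}
d_j&=8a_{3-j}(1-b_1b_2)+b_1+b_2,\\
e_j&=8b_{3-j}(1-a_1a_2)-a_1-a_2.
\end{aligned}\tag{9}
$$
The payoffs are multi-affine, so these formulas also hold for mixed actions. Put $S=[\tfrac12,1]^2$ and
$$T=\{a\in S\}\cup\{a\in-S\}\cup\{b\in S\}\cup\{b\in-S\}.$$
This union of four boxes occupies the fraction $15/64$ of the profile space.

**Theorem 3.** *Consider any four-player, two-action game whose payoffs differ from those above by at most $1/200$. Every path that starts in $T$, and on which no player ever switches to a strictly worse reply to the current profile, remains in $T$. At every point of $T$, some player can gain more than $1/60$ in stage payoff by deviating.*

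*Proof.* First consider (9) itself. The map $(a,b)\mapsto(b,-a)$ is a symmetry of the game and permutes the four boxes transitively. Say that the box $\{a\in S\}$ *holds* one of its points if $d_1,d_2\ge\frac12$ there. Extend this definition to the other boxes by symmetry.

Every point of $T$ is held by some box. To see this, assume by symmetry that $a\in S$. If $b\in-S$, then $e_1,e_2\le-1$, so the box $\{b\in-S\}$ holds the point. Otherwise one coordinate of $b$, say $b_1$, is at least $-\frac12$, and
$$d_j\ge4(1-b_1b_2)+b_1+b_2\ge\tfrac12.$$
The last inequality follows by checking the four corners of $[-\frac12,1]\times[-1,1]$, since the expression is affine in each variable.

If $\{a\in S\}$ holds a point, lowering $a_1$ or $a_2$ gives a strictly worse reply. The next profile therefore stays in that box, whatever the other pair does. By symmetry, $T$ is invariant.

Next suppose that nobody can gain more than $\epsilon=1/36$ at a point held by $\{a\in S\}$. Then $1-a_j\le2\epsilon$, so
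$$e_j\le32\epsilon-2+4\epsilon=-1.$$
It follows that $1+b_j\le\epsilon$, and hence
$$d_j\le16\epsilon-2+2\epsilon<0.$$
This contradicts $d_j\ge\frac12$. So at every point of $T$ some gain exceeds $1/36$.

Finally, a payoff perturbation of size at most $1/200$ changes each coefficient $d_j,e_j$ by at most $1/200$. The strict preferences that keep play in $T$ are thus preserved. Each gain changes by at most $1/100$, and $1/36-1/100>1/60$. ∎

Satisfaction paths from $T$ to an equilibrium exist by [16]. Theorem 3 shows that each of them contains a strictly deteriorating update.Since these games form an open set, the three-action hypothesis cannot be removed from Theorem 1 or Theorem 2. Genericity cannot be removed either: duplicating an action of each player in (9) gives a three-action game with the same trap.

## 4 CONCLUSION

Suppose that a finite discounted Markov game has *a*) at least two players, *b*) at least three actions per player, and *c*) generic rewards. Then strict policy improvements connect any two unsettled profiles. If also *d*) the transitions are responsive, they lead from every profile to an exact equilibrium in finitely many steps. With two actions and four players, there is an open set of games in which every rule that avoids deteriorating updates fails from a positive fraction of initial profiles.

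We give no bound on the length of the paths. It also remains open whether two-action Markov games with two or three players can have robust traps of this kind.
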